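# Detection of objects in noisy images read with limited memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A noisy $N\times N$ picture with independent pixels is read row by row by a device with $N^{a+o(1)}$ bits of memory, $0\le a<1$. The object is an arbitrary bounded open set magnified by $\log N$, and the pixel distributions inside and outside it are fixed. For all but at most one value of $a$, we find the best possible exponential rate of the miss probability at a fixed significance level. It is an explicit integral over the horizontal sections of the object. A single one-pass test attains this rate in linear time, without knowing the shape or either distribution. If the log-likelihood ratio is square integrable, the critical side of a detectable square is $(1-a)\log N/D_1$, where $D_1$ is a Kullback–Leibler divergence. With unlimited memory the critical order is $\sqrt{\log N}$.

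We also treat objects containing a given rectangle of any size, under arbitrary known distributions that may vary with $N$. When the area of the rectangle times the Bhattacharyya distance is large compared with $\log N$, we determine the optimal power for any number of passes, up to logarithmic factors in the memory. It is governed by the largest likelihood ratio of a single row of the rectangle.

## 1. Introduction

Consider a sensor that delivers a noisy picture of $N\times N$ pixels one row after another. We have to decide whether the picture contains an object. Neither the shape of the object nor the distribution of the noise is known, and there is no room to store the picture.

Langovoy and Wittich (2011) proposed the Maximum Cluster Test for detecting unknown shapes in unknown noise, with real-time systems in mind. It runs in linear time. If the object contains a square of side $K_0\log N$, which they call the bulk condition, its miss probability is exponentially small in that side. This leaves two questions: how accurate can a real-time test be, and is the bulk condition needed?

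Without a constraint on resources, the bulk condition is too strong. Scan statistics find squares with side of order $\sqrt{\log N}$ (Arias-Castro, Donoho and Huo, 2005), and Arias-Castro and Grimmett (2013) showed that cluster tests are suboptimal for squares. But the usual implementations of both methods keep information about every column of the picture.

We answer both questions for all tests whose memory is $N^{a+o(1)}$ with $a<1$, that is, polynomially smaller than one row. Let the object be a bounded open set $A$ magnified by $\log N$, and let $w_A(y)$ be the length of the section of $A$ at height $y$. For fixed noise, and apart from at most one value of $a$, the smallest attainable miss probability is
$$
\exp\Big(-(\log N)^2\Big[\int \mathcal E\big(w_A(y),1-a\big)\,dy+o(1)\Big]\Big),
$$
where $\mathcal E$ is Hoeffding's error exponent. One linear-time test achieves this for all shapes and all noise distributions at once. Whether the exponent is positive depends on the widest section of the object, and the area plays no role in that. Under a second moment assumption, a square must have side of order at least $\log N$ to be detected, and we obtain the sharp constant. So the logarithmic bulk condition is unavoidable under such a memory bound.

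Our second theorem covers large objects and weak signals. It holds uniformly over all pairs of pixel distributions for which the object is well above the statistical limit, as measured by the Bhattacharyya distance. Its test uses these distributions and the dimensions of a rectangle inside the object. Its two bounds differ by a power of $\log N$ in the memory.

Testing with finite memory goes back at least to Hellman and Cover (1970). The closest work to ours concerns lower bounds for data streams. Braverman et al. (2016) treat sparse Gaussian means, and Dagan and Shamir (2018) treat hidden correlations. Lovett and Zhang (2023) and Braverman et al. (2024) treat the needle problem. Garg et al. (2026) give multi-pass lower bounds for planted structures. These works bound the order of the memory needed for a constant error. We know of no earlier exact error exponent for a planted object under a memory constraint, nor of matching bounds for arbitrary noise.

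Several of our tools are borrowed. Proposition 3 is a weighted version of the direct sum and Hellinger arguments of Bar-Yossef et al. (2004), Jayram (2009) and Braverman et al. (2016). The random splitting in Section 4.2 adapts an idea of Lovett and Zhang (2023). Our local score is that of Hoeffding (1965). Following only promising locations is familiar from adaptive sensing (Haupt, Castro and Nowak, 2011).

Section 2 sets up the model. Section 3 introduces the test and proves its optimality. Section 4 deals with objects of any size and noise of any level. Section 5 gives the implementation, and Section 6 works out the Gaussian case. Three auxiliary estimates are proved in the Appendix.

## 2. Detection and memory

### 2.1. The general detection problem

The screen has $N$ rows of $N$ pixels, identified with the closed unit squares in $[0,N]^2$. No neighbourhood structure is used. Throughout, logarithms are natural and
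$$n=\log N .$$
The object is a set $G$ of pixels. The observed values are independent, with law $F_1$ on $G$ and law $F_0$ elsewhere. Here $F_0\ne F_1$ are arbitrary probability measures on $\mathbb R$. The model $Y=\mathbf 1_G+\sigma\varepsilon$ of Langovoy and Wittich is a special case. We test $H_0:G=\emptyset$. A test has *level* $\alpha$ if it rejects with probability at most $\alpha$ under $H_0$.

**Definition 1 (Shapes).** A *shape* is a nonempty bounded open set $A\subset\mathbb R^2$. If $z+nA\subset[0,N]^2$, let $G(A,z)$ consist of the pixels contained in $z+nA$. The *type II error* $\beta_N(A)$ of a test is the supremum over such $z$ of the probability of accepting $H_0$ when $G=G(A,z)$. We write $w_A(y)$ for the Lebesgue measure of $\{x:(x,y)\in A\}$, and $W_A=\sup_y w_A(y)$.

A shape may be disconnected, and its boundary is arbitrary. Since $A$ is open, $w_A$ is lower semicontinuous.

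### 2.2. Tests with limited memory

**Definition 2.** A *$(p,S)$-test* reads the picture $p$ times, row by row and from left to right. Its state lies in $\{0,1\}^S$ and is fixed initially. After each pixel, the new state is drawn from an arbitrary Markov kernel, given the old state and the pixel value. The kernel may depend on the pass and on the position of the pixel. The decision is a function of the final state.

No limit is placed on computation, so our lower bounds do not rest on any complexity assumption.

### 2.3. The exponent of a row

Let $f_0,f_1$ be the densities with respect to $F_0+F_1$, and let $\ell=\log(f_1/f_0)\in[-\infty,\infty]$. Write $D(\cdot\|\cdot)$ for the Kullback–Leibler divergence and put $D_1=D(F_1\|F_0)$. For $0<s<1$ let
$$
\psi(s)=-\log\int f_0^{\,s}f_1^{\,1-s},\qquad x_0=\psi(1-)=-\log F_0(f_1>0).
$$
If $F_0\perp F_1$, then $\psi\equiv\infty$. Otherwise $\psi$ is positive, bounded, smooth and concave. In all cases $\sup_s\psi(s)/s=D_1$ and $\sup_s\psi(s)/(1-s)=D(F_0\|F_1)$, because Rényi divergences increase to the Kullback–Leibler divergence (van Erven and Harremoës, 2014).

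For $w,u>0$ define
$$
\mathcal E(w,u)=\sup_{0<s<1}\frac{w\psi(s)-su}{1-s},\qquad \mathcal E(0,u)=0,\qquad J(A,u)=\int\mathcal E(w_A(y),u)\,dy. \tag{1}
$$
The function $\mathcal E$ is the classical trade-off between the two error exponents of a simple test (Hoeffding, 1965; Blahut, 1974).

We need only the following consequences of (1). The function $\mathcal E$ is nonnegative, convex, nondecreasing in $w$ and nonincreasing in $u$. It is finite, hence continuous, on $\{w>0,\ u>x_0w\}$, and infinite where $u<x_0w$. It is positive exactly when $wD_1>u$. By lower semicontinuity of $w_A$,
$$
J(A,u)>0\iff W_AD_1>u,\qquad\text{and}\qquad J(A,u)=\infty\ \text{ if } u<x_0W_A. \tag{2}
$$

## 3. The Repeated Mark Test and optimality

Fix $a\in[0,1)$ and put $u=1-a$. For the construction, let the memory $S=S_N$ satisfy $S\ge n^4$ and $S=N^{a+o(1)}$. Set
$$
k=\lceil\sqrt{\log n}\,\rceil,\quad b=\lfloor n/k\rfloor,\quad H=\lceil n^2\rceil,\quad M=\lfloor S/n^2\rfloor,\quad r=\lceil 4/u\rceil .
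$$
The points of $2^{-k}\mathbb Z\cap[-k,k]$ cut $\mathbb R$ into $q=n^{o(1)}$ half-open intervals, called *cells*. Let $N_c$ be the number of values of the first row in the cell $c$. We estimate the background by
$$
\hat f(c)=\frac{N_c+N^{3/4}}{N+qN^{3/4}} .
$$

Cut each row into *blocks* of $b$ pixels, dropping an incomplete last block. The *score* of a block is $bD(\nu\|\hat f)$, where $\nu$ is the empirical distribution of its values on the cells. A *window* consists of $2k^2$ consecutive block positions, truncated at the right edge, and a new window starts after every $k^2$ blocks. The score of a window in a row is the sum of its block scores. Put
$$
\tau=\log(10NH/M)+2k^2\log\big(2(b+1)^q\big)=(u+o(1))\,n .
$$
A window is *marked* in a row other than the first if its score, computed with error at most $1$, is at least $\tau+1$.

**Definition 3 (The Repeated Mark Test).** Reject $H_0$ if some $H$ consecutive rows contain $r$ marks of the same window, or more than $2M$ marks in total.

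The test does not depend on $F_0$, $F_1$ or $A$. We show in Section 5 that it is a $(1,S)$-test with linear running time.

**Theorem 1.** *Let $F_0\neq F_1$, a shape $A$, and $a\in[0,1)$ be fixed.*

1. *For large $N$ the Repeated Mark Test has level $1/N$, and*
$$\liminf_{N\to\infty}\ -\frac{\log\beta_N(A)}{(\log N)^2}\ \ge\ J(A,1-a).$$
2. *Suppose $1-a\ne x_0W_A$. Take any sequence of $(p,S)$-tests with $pS\le N^{a+o(1)}$ and a fixed level $\alpha<1$. The tests may depend on $F_0$, $F_1$ and $A$. Then*
$$\limsup_{N\to\infty}\ -\frac{\log\beta_N(A)}{(\log N)^2}\ \le\ J(A,1-a).$$

**Remark.** No value of $a$ is excluded when $F_0\ll F_1$, for instance when additive noise has a positive density. As $a\uparrow1$, the exponent increases to $\operatorname{area}(A)\,D(F_0\|F_1)$. This is Stein's exponent for an observer who is told where the object would be.

We begin with the two errors of the test. Call the first row *good* if $|N_c-NF_0(c)|\le N^{3/4}$ for all cells. If at most $\sqrt N$ of its pixels belong to the object, Hoeffding's inequality shows that it is good except with probability $2qe^{-\sqrt N}$, for large $N$. For a good first row,
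$$
\frac{F_0(c)}{1+qN^{-1/4}}\le\hat f(c)\le F_0(c)+2N^{-1/4}. \tag{3}
$$
We use two standard facts (Cover and Thomas, 2006, Section 11.1). A block has at most $(b+1)^q$ possible empirical distributions. If its values have law $F$, each such $\nu$ has probability at most $e^{-bD(\nu\|F)}$, where $F$ is viewed as a law on the cells.

**Proposition 1.** *For large $N$, the Repeated Mark Test has level $1/N$ under every $F_0$.*

**Proof:** Condition on a good first row. By (3),
$$e^{-bD(\nu\|F_0)}\le(1+qN^{-1/4})^be^{-bD(\nu\|\hat f)}\le2e^{-bD(\nu\|\hat f)}.$$
So the exponential of a block score has mean at most $2(b+1)^q$. By Markov's inequality, a given window is marked in a given row with probability at most $\gamma=M/(10NH)$.

The rows are independent. Hence the first rejection rule applies with probability at most $N^2(H\gamma)^r\le N^{-2+o(1)}$.

Windows whose indices have the same parity are disjoint. If the second rule applies, one parity class has at least $M$ marks in some $H$ consecutive rows. This has probability at most $2N(NH\gamma)^M/M!\le2N(e/10)^M$. Since $M\ge n^2-1$, the claim follows. ∎

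**Proposition 2.** *The Repeated Mark Test satisfies the type II bound of Theorem 1(1).*

**Proof:** Take any admissible sequence $z=z_N$, let $G=G(A,z)$, and condition on a good first row. The probability of the contrary is negligible, because $\sqrt N/n^2\to\infty$. Define
$$
\psi_N(s)=-\log\Big(\sum_cF_0(c)^sF_1(c)^{1-s}+q\,(2N^{-1/4})^s\Big).
$$
The partitions into cells are nested and generate the Borel sets, and $f_0,f_1\le1$. Martingale convergence therefore gives $\psi_N(s)\to\psi(s)$ for each $s$. By Jensen's inequality and (3), every $\nu$ satisfies
$$
sD(\nu\|\hat f)+(1-s)D(\nu\|F_1)\ge-\log\sum_c\hat f(c)^sF_1(c)^{1-s}\ge\psi_N(s).
$$
Thus the score $V$ of a block contained in $G$ obeys
$$\mathbb E\,e^{-sV/(1-s)}\le(b+1)^qe^{-b\psi_N(s)/(1-s)}.$$

The object has width $O(n)=o(k^2b)$, so one window contains all blocks that meet it. Let $w'_t$ be the number of pixels of row $t$ that lie in blocks contained in $G$. All scores are nonnegative. By Markov's inequality, the window is unmarked in row $t>1$ with probability at most
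$$
\pi_t=\min\Big\{1,\ \inf_s\,(b+1)^{2k^2q}\exp\Big(\frac{s(\tau+2)-w'_t\psi_N(s)}{1-s}\Big)\Big\}.
$$

Fix $y$ with $w_A(y)>0$, and let $t(y)$ be a row at height $z_2+ny$. Let $K$ be a compact subset of the section of $A$ at height $y$. It has positive distance from the complement of $A$, and $b=o(n)$. So for large $N$ the set $z+nK$ is covered by blocks of row $t(y)$ contained in $G$. Hence $\liminf w'_{t(y)}/n\ge w_A(y)$, and
$$
\liminf\ -n^{-1}\log\pi_{t(y)}\ge\mathcal E(w_A(y),u). \tag{4}
$$

The set $z+nA$ meets $O(n)\le H$ rows. Let $X$ be the number of these rows in which our window is marked. A miss forces $X<r$. For any fixed $\lambda>0$,
$$
\mathbb P(X<r)\le N^{\lambda r}\,\mathbb E N^{-\lambda X}\le N^{\lambda r}\prod_t\big(\pi_t+N^{-\lambda}\big),
$$
where the product is over these rows, omitting the first row of the screen. Each row corresponds to an interval of values of $y$ of length $1/n$. Consequently
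$$
-n^{-2}\log\mathbb P(X<r)\ge\int_{\{w_A>0\}}\min\{-n^{-1}\log\pi_{t(y)},\lambda\}\,dy-O(1/n).
$$
Apply Fatou's lemma and (4), and let $\lambda\to\infty$. ∎

**Remark.** The same proof covers every object that contains $G(A,z)$ and has at most $\sqrt N$ pixels in the first row.

We turn to arbitrary tests. The next statement says that a change in the picture goes unnoticed if it is inconspicuous in each group of rows, however strong the combined evidence may be.

**Proposition 3.** *Let a band of consecutive rows be partitioned into intervals $I_1,\dots,I_l$. Let $G_1,\dots,G_m$ be disjoint horizontal translates of a set of pixels in the band. Denote by $X_i^j$ the values on $G_j$ in the rows $I_i$, and by $P_i$ their law under $H_0$. Let $R_i\le\Lambda_iP_i$ be probability measures. Under $\tilde{\mathbb P}_j$, draw $X^j_1,\dots,X^j_l$ from $R_1,\dots,R_l$ and all other pixels from $F_0$, all independently. Then every $(p,S)$-test of level $\alpha$ satisfies*
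$$
\frac1m\sum_{j=1}^m\tilde{\mathbb P}_j(\text{reject})\le\alpha+\Big(\frac{8pS}{m}\sum_{i=1}^l\Lambda_i\Big)^{1/2}.
$$

**Proof:** Let $Z_i$ list the states on entering and on leaving $I_i$ in all $p$ passes. Let $Z$ consist of $Z_1,\dots,Z_l$ and the final state. Expectations and mutual information $\mathrm I$ refer to $H_0$. The variables $X_i^1,\dots,X_i^m$ are independent and $Z_i$ has at most $2pS$ bits, so
$$
\sum_j\mathrm I(X_i^j;Z_i)\le 2pS. \tag{5}
$$

Fix $j$. Given the picture, the probability that $Z=\zeta$ is a product of transition probabilities. Collect the factors belonging to each $I_i$ over all passes, and integrate out the pixels outside $G_j$. By independence,
$$
\mathbb P\big(Z=\zeta\mid X^j_1=x_1,\dots,X^j_l=x_l\big)=g_0(\zeta)\prod_ig_i(\zeta_i,x_i)
$$
for suitable functions $g_i$. Under $H_0$, the conditional law of $X_i^j$ given $Z$ therefore has the $P_i$-density
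$$
\varrho_i(x)=g_i(Z_i,x)\Big/\int g_i(Z_i,\cdot)\,dP_i .
$$
This depends on $Z_i$ only, so it is also the conditional density given $Z_i$.

Put $U_i=\int\varrho_i\,dR_i$. If $P_i$ is replaced by $R_i$ for all $i$ in a set $\Gamma$, the new law of $Z$ has density $\prod_{i\in\Gamma}U_i$ with respect to its null law. In particular, all these products have mean one.

By the triangle inequality in $L^2(R_i)$,
$$
(\sqrt{U_i}-1)^2\le\int(\sqrt{\varrho_i}-1)^2dR_i\le\Lambda_i\int(\sqrt{\varrho_i}-1)^2dP_i\le\Lambda_i\int\varrho_i\log\varrho_i\,dP_i .
$$
The last step is the usual comparison of Hellinger distance and divergence. Taking expectations gives $\mathbb E(\sqrt{U_i}-1)^2\le\Lambda_i\mathrm I(X_i^j;Z_i)$.

Let $\delta_j$ be the total variation distance between the laws of $Z$ under $\tilde{\mathbb P}_j$ and under $H_0$. By Lemma 1 in the Appendix,
$$
\delta_j^2\le\mathbb E\Big(\prod_i\sqrt{U_i}-1\Big)^2\le4\sum_i\Lambda_i\,\mathrm I(X_i^j;Z_i).
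$$
Since $\tilde{\mathbb P}_j(\text{reject})\le\alpha+\delta_j$, the claim follows from (5) and the Cauchy–Schwarz inequality. ∎

**Proof (of Theorem 1):** Part 1 is Propositions 1 and 2. For part 2 we may assume $u>x_0W_A$, by (2). The idea is to tilt each row of the object towards the background, just far enough for Proposition 3 to apply, and to compute the cost of doing so.

Choose $m\ge cN/n$ objects $G_j=G(A,z_j)$ that are disjoint horizontal translates of each other, where $c=c(A)>0$. They occupy a band of $O(n)$ rows. Let $w_t$ be the number of pixels of $G_1$ in row $t$. Then $w_t\le nw_A(y)$ for every $y$ in the interval of length $1/n$ corresponding to this row.

Fix $\eta>0$ with $u-3\eta>x_0(W_A+\eta)$. If $w_t>0$, let $v_t$ be $w_t/n$ rounded up to a multiple of $\eta$. These numbers lie in a fixed finite set. For each of its elements $v$, Lemma 2 provides a law $\mu^{(v)}$ with
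$$
vD(\mu^{(v)}\|F_0)\le u-3\eta,\qquad vD(\mu^{(v)}\|F_1)\le\mathcal E(v,u-3\eta)+\eta,
$$
whose two log-densities have finite variance.

Let $\mu=\mu^{(v_t)}$. By Chebyshev's inequality, for large $N$ the event
$$
\Big\{\log\frac{d\mu^{\otimes w_t}}{dF_i^{\otimes w_t}}\le w_tD(\mu\|F_i)+\eta n\quad\text{for }i=0,1\Big\}
$$
has $\mu^{\otimes w_t}$-probability at least $1/2$. Let $R_t$ be $\mu^{\otimes w_t}$ conditioned on this event. Then
$$
R_t\le2N^{u-2\eta}F_0^{\otimes w_t},\qquad R_t\le2N^{\mathcal E(v_t,u-3\eta)+2\eta}F_1^{\otimes w_t}. \tag{6}
$$

Apply Proposition 3 with single rows as the intervals. By the first inequality in (6), the expression under its square root is at most $N^{a+u-2\eta-1+o(1)}\to0$. So for large $N$ there is a $j$ such that the test accepts with $\tilde{\mathbb P}_j$-probability at least $(1-\alpha)/2$. The second inequality in (6) now gives
$$
\beta_N(A)\ge\frac{1-\alpha}2\prod_{t:\,w_t>0}\tfrac12N^{-\mathcal E(v_t,u-3\eta)-2\eta}.
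$$
By monotonicity of $\mathcal E$,
$$
\limsup\ -n^{-2}\log\beta_N(A)\le\int_{\{w_A>0\}}\big[\mathcal E(w_A(y)+\eta,u-3\eta)+2\eta\big]dy .
$$
The integrand is bounded and decreases to $\mathcal E(w_A(y),u)$ as $\eta\downarrow0$. This proves part 2. ∎

By (2), detection is consistent when $W_AD_1>1-a$. Below this value, and under a moment condition, no test does better than guessing.

**Corollary 1.** *Assume $\int\ell^2\,dF_1<\infty$, and let $W>0$ satisfy $WD_1<1-a$. Let $G_N$ be any set of diameter $O(\log N)$ with at most $W\log N$ pixels in each row. Every $(p,S)$-test of level $\alpha$ with $pS\le N^{a+o(1)}$ detects some translate of $G_N$ with probability at most $\alpha+o(1)$.*

**Proof:** Choose $\eta>0$ with $WD_1<u-2\eta$. Let $V_w$ be a sum of $w$ independent copies of $\ell-D_1$ under $F_1$. The variables $V_w^2/w$ have constant mean and converge in law to a limit with the same mean, so they are uniformly integrable. Hence, uniformly in $1\le w\le Wn$,
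$$
\mathbb P(V_w>\eta n)\le\frac{w}{\eta^2n^2}\,\mathbb E\Big[\frac{V_w^2}{w};\ \frac{V_w^2}{w}>\frac{\eta^2n}W\Big]=o(1/n).
$$
Condition each row of the object on having likelihood ratio at most $N^{u-\eta}$. This changes the law of the picture by $o(1)$ in total variation. Now apply Proposition 3 with single rows, $\Lambda_t=2N^{u-\eta}$ and $m\ge cN/n$. ∎

Thus, under the moment condition, the critical side of a square is $(1-a)\log N/D_1$.

**Remark.** On these objects the Maximum Cluster Test has exponent zero. Suppose its cluster threshold is $\phi=K_0n$, its level is $\alpha<1$, and pixels of either law are white with positive probability. Enclose the object in a box of side $O(n)$. With probability at least $e^{-Cn^{3/2}}$, the boundary of the box and every $\lfloor\sqrt\phi\rfloor$-th row and column in it are white. Independently, there is no cluster of size $\phi$ outside the box with probability at least $1-\alpha$. On these two events the test accepts, so $\beta_N(A)\ge(1-\alpha)e^{-Cn^{3/2}}$. See Cerf and Forien (2019) for estimates of this type.

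## 4. Power, significance level and the critical amount of memory

### 4.1. The brightest row

From now on $F_0$ and $F_1$ may depend on $N$ in any way. In this section and in Lemma 3, $C$ denotes absolute constants.

Let $1\le w,h\le N$. The alternative consists of all objects that contain a rectangle of $w$ columns and $h$ rows. The *power* of a test is its smallest rejection probability over this class.

Put $P=F_0^{\otimes w}$ and $Q=F_1^{\otimes w}$, and let $L=dQ/dP\in[0,\infty]$. Let $L_1,\dots,L_h$ be independent copies of $L$ under $Q$. Define
$$
\Pi(\Lambda)=\mathbb P\big(\max\{1,L_1,\dots,L_h\}\ge\Lambda\big),
$$
$$
B=\psi(1/2),\qquad\kappa=\min\{1,wB\},\qquad\Lambda_0=\frac{N}{pS\,wh\,\kappa}.
$$
Here $B$ is the Bhattacharyya distance between $F_0$ and $F_1$.

**Theorem 2.** *There are absolute constants $C$ and $N_0$ such that the following holds for all $N\ge N_0$, all $p,S\ge1$, and all $F_0,F_1,w,h$ with $whB\ge n$.*

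1. *Every $(p,S)$-test of level $\alpha$ has power at most*
$$\alpha+\Pi(n^{-4}\Lambda_0)+Cn^{-1/2}.$$
2. *If $S\ge n^5$, there is a $(p,S)$-test of level $1/N$, depending on $F_0,F_1,w,h$, with power at least*
$$\Pi(n^{6}\Lambda_0)-C\Big(\frac1n+\frac n{whB}\Big).$$

Suppose $whB\gg\log N$, so that detection with unlimited memory is easy. Up to logarithmic factors in the memory, the optimal power is then the probability that the brightest row of the rectangle has likelihood ratio at least $\Lambda_0$.

We will use that $\int(\sqrt{dQ}-\sqrt{dP})^2=2(1-e^{-wB})\le2\kappa$. Restricting this integral to $\{L>c\}$ gives
$$
Q(L>c)\le2\kappa\,(1-c^{-1/2})^{-2}\qquad(c>1). \tag{7}
$$

### 4.2. Power – upper bound

When $\kappa$ is small, Proposition 3 with single rows loses a factor $\kappa$, so rows have to be grouped. A fixed grouping fails, because two unusual rows in one group multiply their likelihood ratios. We let the grouping depend on the data.

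**Proof (of Theorem 2(1)):** If $n^{-4}\Lambda_0\le1$ there is nothing to prove. Otherwise put $\Lambda=2n^{-4}\Lambda_0>2$. Place $m=\lfloor N/w\rfloor\ge N/(2w)$ disjoint rectangles in a band of $h$ rows. Call a row of the rectangle *light* if $L\le1+1/n$, *heavy* if $1+1/n<L\le\Lambda$, and *bright* if $L>\Lambda$. By (7),
$$
Q(\text{heavy})\le32\kappa n^2. \tag{8}
$$

*Step 1: the intervals.* Cut the band into *root* intervals of length $\max\{1,\lfloor1/(\kappa n^2)\rfloor\}$, the last one possibly shorter. Since $h\kappa\ge1$, there are at most $3h\kappa n^2$ of them. Split each into two nearly equal halves, and continue down to single rows. This gives a forest of at most $2h$ intervals, of depth at most $2n$.

*Step 2: light rows.* Let $Y=\log L$ for a light row and $Y=0$ otherwise. For $0\le L\le1+1/n$, Taylor's formula gives
$$
L^{n+1}-L\le n(L-1)+en^2(L-1)^2\le n(L-1)+6en^2(\sqrt L-1)^2 .
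$$
Moreover $\mathbb E_P[L-1;\text{light}]=Q(\text{light})-P(\text{light})\le0$, because $Q\ge P$ on the other rows. Therefore
$$
\mathbb E_Qe^{nY}=1+\mathbb E_P[L^{n+1}-L;\text{light}]\le1+33\kappa n^2 .
$$
An interval $I$ of the forest with more than one row has length at most $1/(\kappa n^2)$. By Markov's inequality, $\sum_{t\in I}Y_t>3$ has probability at most $e^{33}N^{-3}$. For a single row this event is impossible. So, except with probability $CN^{-2}$, all these sums are at most $3$.

*Step 3: a mixture of product measures.* Starting from the roots, split an interval whenever it contains at least two heavy rows. Label each final interval with its number $v\in\{0,1\}$ of heavy rows. The outcome is a labelled partition $\mathcal P$ of the band.

Let $\Omega_{I,v}$ be the event that $I$ has no bright row, has exactly $v$ heavy rows, and satisfies $\sum_{t\in I}Y_t\le3$. Let $q_{I,v}$ be its probability under $Q^{\otimes I}$. If $q_{I,v}>0$, the law $R_{I,v}=Q^{\otimes I}(\,\cdot\mid\Omega_{I,v})$ satisfies
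$$
R_{I,v}\le\Lambda_{I,v}P^{\otimes I},\qquad\Lambda_{I,v}=e^3\Lambda/q_{I,v}.
$$

For each possible outcome $\mathcal P$, let $\Omega_{\mathcal P}=\bigcap_{(I,v)\in\mathcal P}\Omega_{I,v}$, and let $q_{\mathcal P}$ be its probability under $Q^{\otimes h}$. The labels determine the number of heavy rows in every ancestor of a final interval. Hence on $\Omega_{\mathcal P}$ the procedure does produce $\mathcal P$, and these events are disjoint. By Step 2,
$$
1-\sum_{\mathcal P}q_{\mathcal P}\le\Pi(n^{-4}\Lambda_0)+CN^{-2}. \tag{9}
$$
Given $\Omega_{\mathcal P}$, the values on the rectangle have the product law $\bigotimes_{(I,v)\in\mathcal P}R_{I,v}$.

*Step 4: averaging.* Suppose a final interval $I$ is not a root. Then its sibling $I'$ contains a heavy row, and this event is independent of $\Omega_{I,v}$. By (8),
$$
\sum_{\mathcal P\ni(I,v)}q_{\mathcal P}\le q_{I,v}\cdot32\kappa n^2|I'| .
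$$
For a root the same sum is at most $q_{I,v}$. The factors $q_{I,v}$ cancel against the denominators of $\Lambda_{I,v}$. At each depth the lengths $|I'|$ add up to at most $h$. Hence
$$
\sum_{\mathcal P}q_{\mathcal P}\sum_{(I,v)\in\mathcal P}\Lambda_{I,v}\le2e^3\Lambda\,\big(3h\kappa n^2+2n\cdot32h\kappa n^2\big)\le C\Lambda h\kappa n^3 .
$$
Apply Proposition 3 to each $\mathcal P$ with $q_{\mathcal P}>0$, and average using the Cauchy–Schwarz inequality. Together with (9), the mean rejection probability over the $m$ rectangles is at most
$$
\alpha+\Pi(n^{-4}\Lambda_0)+CN^{-2}+\big(CpS\Lambda h\kappa n^3/m\big)^{1/2}.
$$
The last term is at most $(C\Lambda n^3/\Lambda_0)^{1/2}\le Cn^{-1/2}$. ∎

### 4.3. Power – lower bound

**Proof (of Theorem 2(2)):** Put $\epsilon=8n/(whB)$. We may assume $\epsilon\le1/2$, since otherwise the claim is empty for large $C$. Put $\Lambda=\max\{1,n^6\Lambda_0\}$. Then $\Pi(\Lambda)=\Pi(n^6\Lambda_0)$ and $\Lambda\le nN$.

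*Step 1: the test.* Let $K=\lceil n^2\rceil$, $g=\lceil w/K\rceil$ and $w'=w-g+1\ge w/2$. A *strip* consists of $w'$ consecutive columns, and a new strip starts after every $g$ columns. Any $w$ consecutive columns contain a strip. There are at most $2KN/w$ strips, and strips whose indices agree modulo $K$ are disjoint. Distribute the strips evenly among the passes. Write $P',Q',L'$ for the analogues of $P,Q,L$ with $w'$ pixels.

The test rejects at once if a pixel has $\ell>N$. It replaces values $\ell<-N$ by $-\infty$ and rounds the others down to multiples of $N^{-3}$. Any sum of rounded values takes $O(n)$ bits and does not exceed the true sum. It is within $1/N$ of the true sum if all terms have $|\ell|\le N$. Note that $F_0(\ell>N)\le e^{-N}$ and $F_1(\ell<-N)\le e^{-N}$.

If $\Lambda>4$, let $\mathcal C$ be the event that a given row of a strip has no pixel with $\ell>N$ and has rounded sum at least $\log(\Lambda/4)$. If $\Lambda\le4$, let $\mathcal C$ be the sure event. In both cases $P'(\mathcal C)\le4Q'(\mathcal C)/\Lambda$.

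When $\mathcal C$ occurs, the test opens a *track* with probability $\min\{1,n/(hQ'(\mathcal C))\}$. The track adds up the rounded values in the strip over
$$T=\max\{1,\lceil4n/(w'B)\rceil\}$$
rows, starting with the current one, and is then closed. Observe that $T-1\le\epsilon h$, $T\le h$ and $T\le9n/\kappa$.

The test rejects if a completed track has a nonnegative sum, or if more than $M'=\lfloor S/n^{3/2}\rfloor$ tracks are open. It needs $O(Kn)$ bits for the running row sums and $O(M'n)$ bits for the tracks. So it is a $(p,S)$-test.

*Step 2: the level.* Markov's inequality for the square root of the likelihood ratio shows that a given strip has a nonnegative sum over $T$ given rows with probability at most $e^{-Tw'B}\le N^{-4}$. There are at most $N^2$ such sums.

Under $H_0$, a given row of a strip opens a track with probability at most $4n/(\Lambda h)$. Let $X$ count the tracks opened in $T$ consecutive rows of one pass, disregarding the cap. Then
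$$
\mathbb EX\le\Big(\frac{2KN}{wp}+1\Big)\frac{4nT}{\Lambda h}\le\frac{Cn^4S\Lambda_0}{\Lambda}+4n\le\frac{CS}{n^2}+4n\le\frac{M'}4 .
$$
Split $X$ according to the strip index modulo $K$. Each part is a sum of independent indicators, so Hölder's inequality gives $\mathbb Ee^{X/K}\le e^{2\mathbb EX/K}$. Thus
$$\mathbb P(X>M')\le e^{-M'/(2K)}\le e^{-n^{3/2}/4}.$$
At most $N$ passes are used. A union bound over all causes of rejection shows that the level is at most $1/N$.

*Step 3: the power.* Fix a strip within the columns of the rectangle. Except with probability $CN^{-3}$, no pixel of the rectangle has $\ell<-N$, and every true sum in this strip over $T$ consecutive rows of the rectangle is at least $1$. Here we used that each such sum is below $1$ with probability at most $e^{1/2}e^{-Tw'B}$.

On this event the test rejects provided that, in one of the first $h-T+1\ge(1-\epsilon)h$ rows of the rectangle, the strip opens a track or contains a pixel with $\ell>N$. This holds whatever lies outside the rectangle, because an overflow also causes rejection.

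The rows succeed in this sense independently, each with some probability $y$. If $\Lambda\le4$, then $y\ge\min\{1,n/h\}$, and all of them fail with probability at most $e^{-n/2}$. If $\Lambda>4$, put $x=Q(L\ge\Lambda)$. By Lemma 3,
$$
y\ge\min\big\{n/h,\ Q'(L'\ge\Lambda/e)-Ne^{-N}\big\}\ge\min\big\{n/h,\ (1-300/n)x-2N^{-2}\big\}.
$$
The function $1-(1-y)^h$ is concave in $h$, and it is concave and $h$-Lipschitz in $y$. Also $\Pi(\Lambda)=1-(1-x)^h$. So some row succeeds with probability at least
$$
(1-\epsilon)\min\big\{1-1/N,\ (1-300/n)\Pi(\Lambda)-2/N\big\}.
$$
This proves the claim. ∎

## 5. Detection algorithm

The Repeated Mark Test can be run as follows.

1. Count the values of the first row in each cell.
2. In later rows, keep the cell counts of the current block. When the block ends, add its score to the at most two windows that contain it.
3. When a window ends with a mark, append the mark to a queue. Keep the number of queued marks of each window in a balanced search tree. Before each new row, remove the marks that are $H$ rows old.
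4. Report an object as soon as a window has $r$ queued marks or the queue holds more than $2M$ marks. If this never happens, accept $H_0$.

We count as one step the quantization of a pixel value, or an arithmetic operation or logarithm on numbers of $O(\log N)$ bits.

**Theorem 3.** *For large $N$, the algorithm makes one pass, uses at most $S$ bits and performs $O(N^2)$ steps.*

**Proof:** The counters take $O(qn)$ bits, and the queue and the tree take $O(Mn)$ bits. Both are $o(S)$. Numbers of $O(n)$ bits suffice to compute window scores with error at most $1$. A block costs $O(b+q)=O(b)$ steps. A row has $O(N/n)$ windows, and inserting or deleting a mark costs $O(n)$ steps. ∎

## 6. Application to Gaussian noise

Let $F_0=\mathcal N(0,\sigma^2)$ and $F_1=\mathcal N(1,\sigma^2)$. Then $\psi(s)=s(1-s)/(2\sigma^2)$ and $x_0=0$. For fixed $\sigma$, Theorem 1 gives the optimal exponent
$$
J(A,1-a)=\int\Big(\sqrt{\frac{w_A(y)}{2\sigma^2}}-\sqrt{1-a}\Big)_+^2\,dy
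$$
for every shape and every $a\in[0,1)$. The critical side of a square is $2\sigma^2(1-a)\log N$.

Theorem 2 covers large faint objects. Let $w=h=\rho\ge N^c$ for a fixed $c>0$, and let $\sigma=\sigma_N$ satisfy $\rho^2/(\sigma^2n)\to\infty$. Put
$$
S^*=\frac N{\rho^2}\,\max\Big\{1,\frac{\sigma^2}\rho\Big\}\exp\Big(-\frac{\rho}{2\sigma^2}-\frac{\sqrt{2\rho\log\rho}}{\sigma}\Big).
$$

**Corollary 2.** *There is a constant $C=C(c)$ with the following property. If $S\ge n^5$ and $pS\ge n^CS^*$, some $(p,S)$-test of level $1/N$ has power tending to one. If $pS\le n^{-C}S^*$, every $(p,S)$-test of level $\alpha$ has power at most $\alpha+o(1)$.*

**Proof:** Let $\theta=\sqrt\rho/\sigma$ and $\Lambda^*=\exp(\theta^2/2+\theta\sqrt{2\log\rho})$. Since $B=1/(8\sigma^2)$, the number $\Lambda_0$ is within a constant factor of $\Lambda^*S^*/(pS)$.

We have $\log L_t=\theta^2/2+\theta\xi_t$ with independent standard normal $\xi_t$. With probability tending to one, $\max_t\xi_t=\sqrt{2\log\rho}+O(\log\log\rho/\sqrt{\log\rho})$. If $\theta^2\le10n$, it follows that $\max\{1,L_1,\dots,L_\rho\}=n^{O(1)}\Lambda^*$ with probability tending to one, and Theorem 2 gives both claims.

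If $\theta^2>10n$, then $S^*<1$ and the second claim is empty. The first holds because $L_1\ge N^2\ge n^6\Lambda_0$ with probability tending to one. ∎

## Appendix

The first lemma and its proof are due to Jayram (2009). We include them in the form used above.

**Lemma 1.** *Let $U_1,\dots,U_l\ge0$ satisfy $\mathbb E\prod_{i\in\Gamma}U_i=1$ for every set $\Gamma$ of indices. Then*
$$\mathbb E\Big(\prod_i\sqrt{U_i}-1\Big)^2\le4\sum_i\mathbb E(\sqrt{U_i}-1)^2 .$$

**Proof:** Adding variables equal to $1$, assume that $l$ is a power of two. Put $V_\Gamma=\prod_{i\in\Gamma}\sqrt{U_i}$ and $d(\Gamma)=1-\mathbb EV_\Gamma=\frac12\mathbb E(V_\Gamma-1)^2$. For disjoint sets,
$$\mathbb E(V_\Gamma-1)(V_{\Gamma'}-1)=d(\Gamma)+d(\Gamma')-d(\Gamma\cup\Gamma').$$
For disjoint $\Gamma_1,\dots,\Gamma_j$, expanding $\mathbb E\big(\sum_i(V_{\Gamma_i}-1)\big)^2\ge0$ gives
$$
\sum_{i\ne i'}d(\Gamma_i\cup\Gamma_{i'})\le2j\sum_id(\Gamma_i).
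$$
If $j$ is even, average over all pairings of the sets. Some pairing, after merging each pair, increases the sum of the values of $d$ by a factor at most $j/(j-1)$. Start from singletons and repeat. The total factor is at most $\prod_{i\ge1}(1-2^{-i})^{-1}<4$. ∎

The second lemma is the standard exponential tilting behind Hoeffding's exponent.

**Lemma 2.** *Let $v,\eta>0$ and $u>x_0v$. There is a law $\mu$ with $vD(\mu\|F_0)\le u$ and $vD(\mu\|F_1)\le\mathcal E(v,u)+\eta$, such that $\log(d\mu/dF_0)$ and $\log(d\mu/dF_1)$ have finite variance under $\mu$.*

**Proof:** Since $x_0<\infty$, the function $\psi$ is finite. Let $\mu_s$ have density $e^{\psi(s)}f_0^sf_1^{1-s}$. Under $\mu_s$ the variable $\ell$ has exponential moments near zero and mean $\psi'(s)$. The two log-densities are $\psi(s)+(1-s)\ell$ and $\psi(s)-s\ell$, so their variances are finite.

The functions $d_i(s)=D(\mu_s\|F_i)$ are continuous and nonnegative, and
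$$
d_0(s)=\psi(s)+(1-s)\psi'(s),\qquad s\,d_0(s)+(1-s)\,d_1(s)=\psi(s).
$$
By concavity, $\limsup_{s\uparrow1}d_0(s)\le x_0<u/v$.

If $vd_0(s)=u$ for some $s$, then $vd_1(s)=(v\psi(s)-su)/(1-s)\le\mathcal E(v,u)$. Otherwise $vd_0(s)<u$ for all $s$. In that case
$$vd_1(s)\le \frac{v\psi(s)}{1-s}\le\mathcal E(v,u)+\frac{su}{1-s},$$
and any sufficiently small $s$ will do. ∎

**Lemma 3.** *In the notation of Section 4.3, for large $N$ and $1\le\Lambda\le N^2$,*
$$Q'(L'\ge\Lambda/e)\ge(1-300/n)\,Q(L\ge\Lambda)-N^{-2}.$$

**Proof:** If $wB\ge10n$, then $Q'(L'<\Lambda)\le\sqrt\Lambda\,e^{-w'B}\le N^{-4}$, and the claim follows. It is also clear if $w'=w$. So assume $wB<10n$ and $d=w-w'>0$.

Since $Kd<w$, we can choose $K$ disjoint groups of $d$ pixels among the $w$ pixels. Call a group *large* if its likelihood ratio exceeds $e$. By (7), applied to $d$ pixels, this has probability at most $13dB$ under $Q$. The number $V$ of large groups is binomial with mean at most $130n$. Hence
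$$Q(V>300n)\le e^{130(e-1)n-300n}\le N^{-2}.$$
By symmetry between the groups,
$$
Q(L\ge\Lambda,\ V\le300n,\ \text{the first group is large})\le\frac{300n}{K}\,Q(L\ge\Lambda).
$$
If $L\ge\Lambda$ and the first group is not large, the other $w'$ pixels have likelihood ratio at least $\Lambda/e$. Since $K\ge n^2$, the claim follows. ∎
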